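# How much a second penalty can gain: sharp limits of the compensatory property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear ill-posed equations in Hilbert spaces with bounded deterministic noise, and a penalizing operator $B$ tied to the forward operator by the usual two-sided link condition. At an individual solution, we compare the worst-case error of optimally tuned multi-penalty regularization with those of the two single-penalty methods from which it is built. If the spectrum of $B$ has no large gaps, single-penalty Tikhonov regularization with a data-driven parameter attains, up to a constant, the power $3/4$ of the multi-penalty error at every solution of norm one.

This exponent is sharp in two senses. There are such operators and a solution for which component-wise penalization converges at the rate $\delta^{2/3}$, while neither single penalty beats $\delta^{1/2}$ by more than a logarithmic factor. For the same operators, no method that uses only the data and the noise level attains a power above $3/4$ of the better single-penalty error at all solutions. Hence the compensatory property cannot in general be realized by a parameter choice rule. For arbitrary spectra the sharp exponent is $2/3$. We also find the sharp exponents under a lifted link condition of order $\nu\in[1,2]$; they equal one only for $\nu=2$.

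## 1. Introduction

Let $A:X\to Y$ be an injective bounded linear operator with non-closed range between real Hilbert spaces. We want to recover $x^\dagger\in X$ from

$$y_\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta. \tag{1}$$

The Tikhonov–Phillips (TP) method minimizes

$$\|Ax-y_\delta\|^2+\alpha\|x\|^2, \tag{2}$$

and its accuracy saturates at the order $\delta^{2/3}$ [12]. The Tikhonov method with a self-adjoint penalizing operator $B\ge I$ minimizes

$$\|Ax-y_\delta\|^2+\beta\|Bx\|^2. \tag{3}$$

Its theory rests on the link condition

$$b^{-1}\|B^{-s}x\|\le\|Ax\|\le b\|B^{-s}x\|,\qquad x\in X, \tag{4}$$

with constants $s>0$ and $b\ge1$. Under (4), Natterer [10] obtained the rate $\delta^{\lambda/(\lambda+s)}$ for $x^\dagger\in\mathcal D(B^\lambda)$, $0<\lambda\le s+2$.

To avoid deciding between (2) and (3), Naumova and Pereverzyev [11] approximate $x^\dagger$ by $u+v$, where $(u,v)$ minimizes

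$$\Phi=\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2. \tag{5}$$

An older alternative minimizes

$$\Psi=\|Ax-y_\delta\|^2+\alpha\|x\|^2+\beta\|Bx\|^2. \tag{6}$$

Lu and Pereverzev [7] observed numerically that (6) is about as accurate as the better of (2) and (3). This is called the *compensatory property*.

For (5), the property is supported by two theorems in [11]. One choice of $(\alpha,\beta)$ reproduces the rates of (2) under a source condition in terms of $A^*A$. Another reproduces rates of (3) under (4) and a source condition involving $B$. Both choices are a priori, and one has to know which of them applies. An a posteriori rule of discrepancy type for multi-penalty regularization was subsequently analyzed in [5].

Two questions remain. Can two penalties be better than *both* single penalties, and by how much? And can the data tell us how to match the better single penalty? For the prediction error under Gaussian noise, choosing among several penalties is known to cost very little [1]. We will see that the reconstruction error in (1) behaves differently.

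By a *method* we mean any map $\mathcal R:Y\times(0,\infty)\to X$. It may be nonlinear and may depend on $A$ and $B$. Its error at $x$ is

$$\operatorname{err}(\mathcal R;x,\delta)=\sup_{\|\xi\|\le\delta}\|x-\mathcal R(Ax+\xi,\delta)\|.$$

Let $E_{TP},E_T,E_\Phi,E_\Psi$ be the infima of this error over the parameters of (2), (3), (5), (6), respectively. They are functions of $(x,\delta)$. The error of the better single penalty is $E_1=\min\{E_{TP},E_T\}$.

Our goal is to show that both questions are answered by one exponent. If (4) holds and the spectrum of $B$ has no large gaps, then

$$E_T(x,\delta)\le c\,\|x\|^{1/4}\min\{E_{TP},E_\Phi,E_\Psi\}(x,\delta)^{3/4},$$

and a data-driven choice of $\beta$ achieves the same bound. Section 2 proves this for a whole class of penalties, together with the versions for arbitrary spectra and stronger links.

Section 3 constructs operators showing that none of these exponents can be increased. This remains so if $E_T$ is replaced by $E_1$ and compared with $E_\Phi$ or $E_\Psi$. It also remains so if the left side is the error of an arbitrary method and the right side contains only $E_1$. In particular, no parameter choice rule can in general merge the two theorems of [11]. We finish by exhibiting the same obstruction in numerical differentiation. To our knowledge, neither the comparison inequality nor these lower bounds have appeared before.

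Several tools are borrowed. The lifted link condition is of the type used by Mathé [8]. The parameter choice is the balancing principle of Lepskii [6], in the form of [9]. The lower bounds for arbitrary methods use the classical two-point argument, with the two points taken from different classes, as in the between-class modulus of Cai and Low [2].

## 2. Error bounds for a single penalty in terms of the multi-penalty error

Write $|A|=(A^*A)^{1/2}$. The first assumption below is in force throughout. The second is used only where stated.

**Assumption 1.** *For some $s>0$, $b\ge1$ and $\nu\in[1,2]$,*

$$b^{-1}\|B^{-s\nu}x\|\le\||A|^\nu x\|\le b\|B^{-s\nu}x\|,\qquad x\in X.$$

**Assumption 2.** *There is $q>1$ such that the spectrum $\sigma(B)$ meets $[t,qt]$ for every $t\ge1$.*

For $\nu=1$, assumption 1 is (4). For $\nu>1$ it implies (4) by the Heinz inequality [4]. Since the range of $A$ is not closed, $B$ is unbounded. By Douglas' factorization theorem [3], the range of $|A|^\nu$ is $\mathcal D(B^{s\nu})$, and

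$$\|B^sA^*y\|\le b\|y\|,\qquad b^{-1}\|w\|\le\|B^{s\nu}|A|^\nu w\|\le b\|w\|. \tag{7}$$

The exponent of interest is

$$\kappa=\frac{3\nu}{2\nu+2}\quad\text{under assumption 2},\qquad \kappa=\frac{2\nu}{\nu+2}\quad\text{for arbitrary spectra}. \tag{8}$$

In this section, $c$ stands for positive constants that depend only on $s,b,\nu$ and, under assumption 2, on $q$.

We treat all the schemes at once. Let $\mathcal P$ be the set of functions $p:(0,\infty)\to(0,\infty)$ such that $p(t)$ is non-decreasing and $p(t)/t^2$ is non-increasing. Such functions are continuous. For $p\in\mathcal P$ put

$$P=p(B),\qquad R_p=(A^*A+P)^{-1}A^*.$$

Then $R_py$ minimizes $\|Ax-y\|^2+\|P^{1/2}x\|^2$. The methods (2), (3), (5), (6) correspond, in this order, to

$$p(t)=\alpha,\qquad \beta t^2,\qquad (\alpha^{-1}+\beta^{-1}t^{-2})^{-1},\qquad \alpha+\beta t^2.$$

For (5) this follows by minimizing over $u$ and $v$ with $u+v$ fixed. The class $\mathcal P$ also contains the additive and component-wise schemes with any finite number of penalties $\|B^\theta\cdot\|^2$, $0\le\theta\le1$. We compare with the best member of the whole class,

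$$E_*(x,\delta)=\inf_{p\in\mathcal P}\operatorname{err}(R_p;x,\delta).$$

Three elementary facts will be used. First, testing with $\pm\xi$ gives

$$\max\{\|x-R_pAx\|,\ \delta\|R_p\|\}\le\operatorname{err}(R_p;x,\delta)\le\|x-R_pAx\|+\delta\|R_p\|. \tag{9}$$

Second, $0\le AR_p\le I$ and $PR_py=A^*(y-AR_py)$. Third,

$$x-R_pAx=(A^*A+P)^{-1}Px,\qquad x\in\mathcal D(P). \tag{10}$$

### 2.1. Stability and approximation error

For $p\in\mathcal P$, let $\tau=\tau(p)>0$ be the unique solution of $\tau^{2s}p(\tau)=1$, and put

$$N(p)=\sup_{t\in\sigma(B)}\frac{t^s}{1+t^{2s}p(t)}.$$

Let $F_t$ be the spectral projection of $B$ for $(0,t]$, and let $Q_t=I-F_t$.

**Lemma 1.** *Let $p\in\mathcal P$.*

*(a) We have $b^{-3}N(p)\le\|R_p\|\le4bN(p)$ and $N(p)\le\tau^s$. If assumption 2 holds and $\tau\ge1$, then also $\tau^s\le cN(p)$.*

*(b) We have $\|R_pA\|\le1+4b^2$ and $\|A(x-R_pAx)\|\le2b\tau^{-s}\|x\|$ for all $x\in X$.*

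**Proof.** (a) Let $g=R_py$. By (4) and (7),

$$\|B^{-s}g\|\le b\|Ag\|\le b\|y\|,\qquad \|B^sPg\|\le b\|y-Ag\|\le b\|y\|.$$

On $\sigma(B)$ we have $t^s\le2N(p)$ for $t\le\tau$, and $t^{-s}/p(t)\le2N(p)$ for $t>\tau$. So $F_\tau g$ and $Q_\tau g$ both have norm at most $2bN(p)\|y\|$.

For the lower bound, fix $t\in\sigma(B)$ and take a unit vector $f$ in the spectral subspace of a small interval around $t$. Put $g=(A^*A+P)^{-1}f$, so that $R_p^*f=Ag$. The Cauchy–Schwarz inequality and (4) give

$$1\le\langle(A^*A+P)f,f\rangle\langle g,f\rangle\le\big(b^2\|B^{-s}f\|^2+\langle Pf,f\rangle\big)\,\|B^sf\|\;b\|R_p\|.$$

Shrinking the interval yields $1\le b^3t^{-s}(1+t^{2s}p(t))\|R_p\|$.

The quotient defining $N(p)$ is at most $\min\{t^s,t^{-s}/p(t)\}\le\tau^s$. Finally, any $t\in\sigma(B)\cap[\tau,q\tau]$ satisfies $t^{2s}p(t)\le q^{2s+2}$, which gives $N(p)\ge\tau^s/(1+q^{2s+2})$.

(b) Put $z=R_pAx$ and $h=x-z$. Then $Ah=(I-AR_p)Ax$ and

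$$Pz=A^*Ah. \tag{11}$$

We have $\|(I-AR_p)AQ_\tau x\|\le\|AQ_\tau x\|\le b\tau^{-s}\|x\|$. Comparing the minimum of the functional for the data $AF_\tau x$ with its value at $F_\tau x$ gives

$$\|(I-AR_p)AF_\tau x\|^2\le\langle PF_\tau x,F_\tau x\rangle\le\tau^{-2s}\|x\|^2.$$

Hence $\|Ah\|\le2b\tau^{-s}\|x\|$. By (4), (7) and (11), both $\|F_\tau h\|$ and $\|Q_\tau z\|$ are at most $b\tau^s\|Ah\|\le2b^2\|x\|$. It remains to write $z=F_\tau x-F_\tau h+Q_\tau z$. □

We parametrize the method (3) by $\beta=\omega^{-2s-2}$ and write

$$p_\omega(t)=\omega^{-2s-2}t^2,\qquad S_\omega=R_{p_\omega}.$$

Note that $\tau(p_\omega)=\omega$. The next lemma is the main step. It shows that if any $R_p$ approximates $x$ well, then so does $S_\omega$ for a large enough $\omega$, and it quantifies the resulting loss of stability.

**Lemma 2.** *Let $p\in\mathcal P$, $x\in X$ and $h=x-R_pAx$. For $\omega\ge\tau$ put $\Gamma=\omega^{2s}p(\omega)\ge1$. Then*

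$$\|x-S_\omega Ax\|\le c\big(\|h\|+\Gamma^{-\nu/2}\|x\|^{1-\nu/2}\|h\|^{\nu/2}\big). \tag{12}$$

*Moreover, $N(p_\omega)\le2\Gamma N(p)$. If assumption 2 holds and $\tau\ge1$, then $N(p_\omega)\le c\Gamma^{1/2}N(p)$.*

**Proof.** Let $z=R_pAx$ and $M=\|x\|^{1-\nu/2}\|h\|^{\nu/2}$. By (11), (7) and lemma 1(b),

$$\begin{aligned}\|Ah\|^2&=\langle F_\tau Pz,h\rangle+\langle Q_\tau A^*Ah,h\rangle\\&\le\tau^{-2s}\|z\|\|h\|+b\tau^{-s}\|Ah\|\|h\|\le c\tau^{-2s}\|x\|\|h\|.\end{aligned}$$

Since $p$ is non-decreasing, $(\omega/\tau)^{2s}\le\Gamma$. Using (7), (11) and the interpolation inequality for $|A|$, we obtain

$$\|B^{s\nu}Pz\|\le b\||A|^{2-\nu}h\|\le b\|Ah\|^{2-\nu}\|h\|^{\nu-1}\le c\,\omega^{-s(2-\nu)}\Gamma^{1-\nu/2}M. \tag{13}$$

Now split $x=h+Q_\omega z+F_\omega z$. From (13),

$$\|Q_\omega z\|\le\omega^{-s\nu}p(\omega)^{-1}\|B^{s\nu}Pz\|\le c\Gamma^{-\nu/2}M.$$

As $\|I-S_\omega A\|\le c$, the first two summands contribute no more than the right side of (12).

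For the third summand, (10) gives

$$(I-S_\omega A)F_\omega z=(A^*A+p_\omega(B))^{-1}f,\qquad f=p_\omega(B)F_\omega z.$$

Because $t^2/p(t)$ is non-decreasing, $p_\omega(t)\le p(t)/\Gamma$ for $t\le\omega$. Thus (7) and (13) show that $f=|A|^\nu w$ with

$$\|w\|\le b\Gamma^{-1}\|B^{s\nu}Pz\|\le c\,\omega^{-s(2-\nu)}\Gamma^{-\nu/2}M.$$

Split $w$ by the spectral projections of $|A|$ above and below $\omega^{-s}$. With the polar decomposition of $A$, this gives

$$f=A^*Aw_1+A^*y_1,\qquad \|w_1\|\le\omega^{s(2-\nu)}\|w\|,\qquad \|y_1\|\le\omega^{s(1-\nu)}\|w\|.$$

Therefore, by lemma 1,

$$\|(A^*A+p_\omega(B))^{-1}f\|=\|S_\omega Aw_1+S_\omega y_1\|\le c\,\omega^{s(2-\nu)}\|w\|\le c\Gamma^{-\nu/2}M.$$

This proves (12).

For $t\le\omega$ we have $t^{2s}p(t)\le\Gamma$, and for $t>\omega$ we have $p(t)\le\Gamma p_\omega(t)$. In both cases $1+t^{2s}p(t)\le2\Gamma(1+t^{2s}p_\omega(t))$, so $N(p_\omega)\le2\Gamma N(p)$. Under assumption 2 and $\tau\ge1$, lemma 1(a) gives $N(p_\omega)\le\omega^s\le\Gamma^{1/2}\tau^s\le c\Gamma^{1/2}N(p)$. □

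### 2.2. Error bound for a priori and a posteriori parameters

The function $\omega\mapsto N(p_\omega)$ is non-decreasing. It is continuous, because $N(p_{\omega'})\le(\omega'/\omega)^{2s+2}N(p_\omega)$ for $\omega'>\omega$. It tends to $0$ as $\omega\to0$, and to $\infty$ as $\omega\to\infty$. For $j\in\mathbb Z$, choose $\omega_j$ with $N(p_{\omega_j})=2^j$, and put

$$x_j=S_{\omega_j}y_\delta,\qquad d_j=4b\delta\,2^j.$$

The balancing principle selects

$$j_*=\inf\{j:\ \|x_j-x_i\|\le4d_i\ \text{ for all } i\ge j\}.$$

We set $\mathcal R_{\rm bal}(y_\delta,\delta)=x_{j_*}$ if $j_*$ is finite, and $\mathcal R_{\rm bal}(y_\delta,\delta)=0$ otherwise. This rule uses $\delta,s,b$ and $\sigma(B)$, but no information on the solution.

**Theorem 1.** *Let assumption 1 hold, and let $\kappa$ be given by (8). Then, for all $x\ne0$ and $\delta>0$,*

$$E_T(x,\delta)+\operatorname{err}(\mathcal R_{\rm bal};x,\delta)\le c\,\|x\|^{1-\kappa}E_*(x,\delta)^\kappa. \tag{14}$$

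**Proof.** Fix $p\in\mathcal P$, and let $\epsilon=\operatorname{err}(R_p;x,\delta)$ and $h=x-R_pAx$. By (9) and lemma 1, $\|h\|\le\epsilon$ and $\delta N(p)\le b^3\epsilon$. We claim that, for some $\omega>0$,

$$\sup_{\omega'\ge\omega}\|x-S_{\omega'}Ax\|+4b\delta N(p_\omega)\le\eta:=c\|x\|^{1-\kappa}\epsilon^\kappa. \tag{15}$$

If $\|x\|\le(1+b^2)\epsilon$, this follows from lemma 1(b) by taking $\omega$ small.

Suppose that $\|x\|>(1+b^2)\epsilon$. Then $\tau\ge1$. Indeed, $\tau<1$ would imply $P\ge I$, and (11) would give $\|x\|\le\|h\|+\|A^*Ah\|\le(1+b^2)\epsilon$.

Put $\vartheta=1/2$ under assumption 2, and $\vartheta=1$ otherwise. In both cases $1-\kappa=\vartheta(2-\nu)/(2\vartheta+\nu)$. Choose $\omega\ge\tau$ such that

$$\Gamma=\omega^{2s}p(\omega)=(\|x\|/\epsilon)^{(2-\nu)/(2\vartheta+\nu)}.$$

The function $\omega^{2s}p(\omega)$ is increasing, so lemma 2 bounds the left side of (15) by

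$$c\big(\epsilon+\Gamma^{-\nu/2}\|x\|^{1-\nu/2}\epsilon^{\nu/2}+\Gamma^\vartheta\epsilon\big).$$

The last two terms both equal $\|x\|^{1-\kappa}\epsilon^\kappa$, and the first is no larger. This proves (15), and hence $E_T(x,\delta)\le\eta$.

Now let $\|y_\delta-Ax\|\le\delta$, and let $j$ be the least integer with $d_j>\eta$. For $i\ge j$, (15) and the monotonicity of $N(p_\omega)$ imply $\omega_i>\omega$. Hence $\|x-x_i\|\le\eta+d_i\le2d_i$. It follows that $j_*\le j$ and

$$\|\mathcal R_{\rm bal}(y_\delta,\delta)-x_j\|\le4d_j.$$

If $j_*=-\infty$, this inequality follows by a passage to the limit, since $x_i\to0$ as $i\to-\infty$. Thus the error is at most $6d_j\le12\eta$. Taking the infimum over $p$ completes the proof. □

**Remark 1.** If $A^*A$ and $B$ commute, then (4) implies assumption 1 with $\nu=2$ and $b^2$ in place of $b$. Then $\kappa=1$, so the single penalty (3) with the balancing principle matches every scheme in $\mathcal P$ up to a constant. This covers the diagonal model that illustrates the link condition in [11], as well as the first experiment there. Under (4), any gain in order from a second penalty is therefore an effect of non-commutativity.

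## 3. Examples and lower bounds

From now on, $c$ may also depend on the fixed parameters of the example. It never depends on $n$, $\delta$, the penalty or the method.

### 3.1. Operators with known singular-value expansion

Fix $s>0$, $\nu\in[1,2]$ and $\gamma\in(0,1/4]$. Let $X=Y=\ell^2(\Sigma)$ with the standard basis $(e_t)_{t\in\Sigma}$, and let $Be_t=te_t$. We choose $\Sigma$ and disjoint pairs $k_n<K_n$ in $\Sigma$, $n\ge1$, in one of two ways.

- **Case I:** $\Sigma=\{1,2,3,\dots\}$, $k_n=2n+1$, $K_n=2^{n+2}$. Assumption 2 holds, and we put $\kappa=3\nu/(2\nu+2)$.
- **Case II:** $\Sigma=\{1!,2!,3!,\dots\}$, $k_n=(2n)!$, $K_n=(2n+1)!$. We put $\kappa=2\nu/(\nu+2)$.

In both cases $r_n=k_n/K_n$ satisfies $r_n\le3/8$ and $r_n\to0$. Define $\theta_n\in(0,\pi/2)$ by $\sin\theta_n=\gamma r_n^{s\nu}$, and rotate the $n$th pair of basis vectors:

$$f_{k_n}=\cos\theta_n\,e_{k_n}+\sin\theta_n\,e_{K_n},\qquad f_{K_n}=-\sin\theta_n\,e_{k_n}+\cos\theta_n\,e_{K_n}.$$

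Put $f_t=e_t$ for all other $t$, and define

$$Af_t=t^{-s}f_t.$$

Thus $A$ is compact, positive and injective, with $\|A\|=1$. It has the same eigenvalues as $B^{-s}$ and slightly rotated eigenvectors.

On the $n$th plane, the matrix of $A^\nu B^{s\nu}$ from the basis $(e_t)$ to the basis $(f_t)$ is

$$\begin{pmatrix}\cos\theta_n&\gamma\\-\gamma r_n^{2s\nu}&\cos\theta_n\end{pmatrix}.$$

It differs from the identity by at most $2\gamma$ in norm. So assumption 1 holds with $b=(1-2\gamma)^{-1}\le2$, and $b$ can be made as close to $1$ as we wish.

The lower bounds come from the segments

$$x_{n,\mu}=\cos\theta_n\,e_{k_n}+\mu\sin\theta_n\,e_{K_n},\qquad 0\le\mu\le1.$$

Each joins an eigenvector of $B$ ($\mu=0$) to an eigenvector of $A$ ($\mu=1$), and $1/2\le\|x_{n,\mu}\|\le1$. Put

$$\delta_n=bK_n^{-s}\sin\theta_n,\qquad \varepsilon_n=r_n^{s\nu/\kappa},$$

so that $\sin\theta_n=\gamma\varepsilon_n^\kappa$ and $\varepsilon_n\to0$. By (4),

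$$\|Ax_{n,\mu}-Ax_{n,\mu'}\|\le\delta_n\qquad\text{for all }\mu,\mu'\in[0,1]. \tag{16}$$

The points of a segment therefore cannot be told apart at the noise level $\delta_n$. However, each penalty singles out one of them, namely the point with the parameter

$$\mu_n(p)=p(k_n)/p(K_n)\in[r_n^2,1].$$

**Lemma 3.** *Let $p\in\mathcal P$ and $n\ge1$.*

*(a) Some positive multiple $\tilde p$ of $p$ satisfies*

$$k_n^{2s}\tilde p(k_n)\le\varepsilon_n,\qquad \delta_n\|R_{\tilde p}\|\le c\varepsilon_n,\qquad \operatorname{err}(R_{\tilde p};x_{n,\mu_n(p)},\delta_n)\le c\varepsilon_n.$$

*(b) Suppose that the component of $x\in X$ in the $n$th plane is $a\,x_{n,\mu}$, where $0<a\le1$. Then, for $\delta\ge\delta_n$,*

$$\operatorname{err}(R_p;x,\delta)\ge\frac a8\,|\mu-\mu_n(p)|\sin\theta_n.$$

**Proof.** We omit the index $n$ from $k,K,r,\theta,\varepsilon$.

(a) In case I we have $\delta_nk^s=b\gamma\varepsilon^{3/2}$. Choose the multiple so that $\tau=\tau(\tilde p)$ satisfies $\tau^s=k^s\varepsilon^{-1/2}$. Since $\tau\ge k$, we get $\tilde p(k)\le\tau^{-2s}=\varepsilon k^{-2s}$. Also $\delta_nN(\tilde p)\le\delta_n\tau^s=b\gamma\varepsilon$.

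In case II we have $\varepsilon=r^{s(\nu+2)/2}$. Choose the multiple so that $\tilde p(K)=\varepsilon k^{-2s}$. Then $\tilde p(k)\le\varepsilon k^{-2s}$. As $B$ has no spectrum in $(k,K)$,

$$\delta_nN(\tilde p)\le\delta_n\max\{k^s,\ K^{-s}/\tilde p(K)\}=b\gamma\max\{r^{s(\nu+1)},\ \varepsilon\}\le\varepsilon.$$

With lemma 1(a), this proves the first two bounds in both cases.

For the third bound, note that (10) and lemma 1(b) give the implication

$$\tilde p(B)x=A^*Aw\quad\Longrightarrow\quad\|x-R_{\tilde p}Ax\|=\|R_{\tilde p}Aw\|\le c\|w\|. \tag{17}$$

By the definition of $\mu_n(p)$,

$$\tilde p(B)x_{n,\mu_n(p)}=\tilde p(k)f_k=A^*A\big(k^{2s}\tilde p(k)f_k\big). \tag{18}$$

So (17) applies with $\|w\|\le\varepsilon$, and (9) completes the proof of (a).

(b) If $K^{2s}p(K)\le1$, then $N(p)\ge K^s/2$. Lemma 1(a) gives $\delta\|R_p\|\ge\sin\theta/(2b^2)\ge\sin\theta/8$, which suffices by (9).

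Otherwise, let $h=x-R_pAx$. Taking the inner product of (11) with $f_K$ gives

$$\langle h,(K^{-2s}+P)f_K\rangle=\langle x,Pf_K\rangle=a\,p(K)\,(\mu-\mu_n(p))\sin\theta\cos\theta.$$

Since $\|(K^{-2s}+P)f_K\|\le2p(K)$ and $\cos\theta\ge1/2$, the claim again follows from (9). □

**Theorem 2.** *For the operators of case I and of case II, with the respective value of $\kappa$, the following statements hold.*

*(i) At $(x,\delta)=(x_{n,1/2},\delta_n)$,*

$$\max\{E_\Phi,E_\Psi\}\le c\varepsilon_n,\qquad E_1\ge c^{-1}\varepsilon_n^\kappa.$$

*(ii) The points $x'=x_{n,1}$ and $x''=x_{n,r_n^2}$ satisfy $E_{TP}(x',\delta_n)\le c\varepsilon_n$ and $E_T(x'',\delta_n)\le c\varepsilon_n$. Yet every method $\mathcal R$ satisfies*

$$\max\{\operatorname{err}(\mathcal R;x',\delta_n),\ \operatorname{err}(\mathcal R;x'',\delta_n)\}\ge c^{-1}\varepsilon_n^\kappa.$$

*(iii) For every method $\mathcal R$ and every $\kappa'>\kappa$, there is $x^\dagger\ne0$ with*

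$$\limsup_{\delta\to0}\frac{\operatorname{err}(\mathcal R;x^\dagger,\delta)}{E_1(x^\dagger,\delta)^{\kappa'}}=\infty.$$

**Proof.** For (2) we have $\mu_n(p)=1$, and for (3) we have $\mu_n(p)=r_n^2<1/4$. For each of (5) and (6), $\mu_n(p)$ is a continuous function of $\beta/\alpha$ whose limits at $0$ and $\infty$ are these two values. Hence it takes the value $1/2$. All four families are closed under positive multiples, so (i) follows from lemma 3.

The upper bounds in (ii) also follow from lemma 3(a). By (16), $Ax'$ is an admissible datum for both $x'$ and $x''$. The output of $\mathcal R$ for this datum is at distance at least $\|x'-x''\|/2\ge\sin\theta_n/4$ from one of them. This proves (ii).

For (iii) we use a gliding hump construction. We build

$$z_j=z_{j-1}+a_jx_{n_j,\mu_j},\qquad z_0=0,\quad a_1=1.$$

Suppose that $z_{j-1}$ and $a_j$ are given. The vector $z_{j-1}$ lies in finitely many planes, which are invariant under $A$ and $B$. Hence there is $C_j$ such that, for all large $n$ and all $p\in\mathcal P$,

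$$p(B)z_{j-1}=A^*Aw\quad\text{with}\quad\|w\|\le C_j\,p(k_n).$$

Fix such an $n=n_j$, larger than the previous indices, for which

$$C_jk_n^{-2s}\le a_j,\qquad K_n^{-s}\le1/16,\qquad a_j^{1-\kappa'}\varepsilon_n^{\kappa-\kappa'}\ge j.$$

Put $\eta_j=2a_j\delta_n$ and $y_j=A(z_{j-1}+a_jx_{n,1})$. As in (ii), choose $\mu_j\in\{1,r_n^2\}$ so that

$$\|\mathcal R(y_j,\eta_j)-z_j\|\ge a_j\sin\theta_n/4.$$

Finally, put $a_{j+1}=a_j\min\{\delta_n,\varepsilon_n\}/2$.

The limit $x^\dagger=\lim z_j$ is non-zero, and $\|x^\dagger-z_j\|\le a_j\min\{\delta_n,\varepsilon_n\}$ for $n=n_j$. By (16), $\|Ax^\dagger-y_j\|\le\eta_j$. Since $\delta_n\le\sin\theta_n/8$, we obtain

$$\operatorname{err}(\mathcal R;x^\dagger,\eta_j)\ge a_j\sin\theta_n/8=\gamma a_j\varepsilon_n^\kappa/8.$$

Now apply lemma 3(a) to $p=1$ if $\mu_j=1$, and to $p=t^2$ otherwise. The approximation error of $R_{\tilde p}$ is at most $ca_j\varepsilon_n$ on each of the three parts of $x^\dagger$:

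- on $z_{j-1}$, by (17) and the choice of $n$;
- on $a_jx_{n,\mu_j}$, by lemma 3(a);
- on $x^\dagger-z_j$, by lemma 1(b).

Also $\eta_j\|R_{\tilde p}\|\le ca_j\varepsilon_n$. Hence $E_1(x^\dagger,\eta_j)\le ca_j\varepsilon_n$. The quotient in (iii) is therefore at least $j/c^{\,1+\kappa'}$ at $\delta=\eta_j$, and $\eta_j\to0$. □

Thus both bounds in (14) are attained up to constants, for both exponents in (8). By (iii), no method achieves a larger exponent even with a constant that depends on the solution. Together with theorem 1, this settles when the compensatory property can be realized: a method with error at most a constant times $E_1$ exists for all pairs satisfying assumption 1 with a given $\nu$ if and only if $\nu=2$.

### 3.2. Consequences for convergence rates

In case I the same effects occur at every small noise level. Write $\ell=\log(1/\delta)$.

**Theorem 3.** *For the operators of case I and all sufficiently small $\delta$, the following statements hold.*

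*(i) There is $x^\dagger$, independent of $\delta$, at which the scheme (5) with $\alpha=\beta=\delta^{2/3}$ has error at most $c\delta^{2/3}$, whereas*

$$E_1(x^\dagger,\delta)\ge c^{-1}\delta^{\nu/(\nu+1)}\ell^{-2s-3}.$$

*(ii) For fixed $m>0$, let $\mathcal M_A=\{|A|^mg:\|g\|\le1\}$ and $\mathcal M_B=\{B^{-sm}g:\|g\|\le1\}$. Then every method satisfies*

$$\sup_{x\in\mathcal M_A\cup\mathcal M_B}\operatorname{err}(\mathcal R;x,\delta)\ge c_m^{-1}\delta^{\nu/(\nu+1)}\ell^{-sm},$$

*where $c_m$ may also depend on $m$.*

**Proof.** We have $\delta_n=b\gamma k_n^{s\nu}K_n^{-s(\nu+1)}$. Let $n$ be the least index with $\delta_n\le\delta$. For small $\delta$ we then have $\delta<\delta_{n-1}\le2^{s(\nu+1)}\delta_n$, and therefore

$$n\le k_n\le c\ell,\qquad \sin\theta_n\ge c^{-1}\delta^{\nu/(\nu+1)}. \tag{19}$$

(i) For $\alpha=\beta$, the scheme (5) has $p(t)=\alpha/(1+t^{-2})$. The numbers

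$$\mu_j=\mu_j(p)=\frac{1+K_j^{-2}}{1+k_j^{-2}}$$

do not depend on $\alpha$. Put

$$x^\dagger=\sum_{j\ge1}j^{-1}k_j^{-2s}x_{j,\mu_j}.$$

As in (18), $Px^\dagger=A^*Aw$ with $w=\sum_jj^{-1}p(k_j)f_{k_j}$, so $\|w\|\le2\alpha$. Since $p\ge\alpha/2$ on $\sigma(B)$, we have $N(p)\le\alpha^{-1/2}$. By (17) and (9), the error is at most $c(\alpha+\delta\alpha^{-1/2})$, which is of order $\delta^{2/3}$.

On the other hand, $1-\mu_n\ge k_n^{-2}/2$ and $\mu_n-r_n^2\ge1/2$. Lemma 3(b) gives

$$E_1(x^\dagger,\delta)\ge\tfrac1{16}\,n^{-1}k_n^{-2s-2}\sin\theta_n,$$

and (19) finishes the proof of (i).

(ii) We have $k_n^{-sm}x_{n,1}\in\mathcal M_A$ and $k_n^{-sm}x_{n,0}\in\mathcal M_B$. By (16), their images under $A$ differ by at most $\delta$. Their distance is $k_n^{-sm}\sin\theta_n$. The two-point argument and (19) give the claim. □

**Remark 2.** Let $\nu=1$, $s>1/2$ and $m\ge\max\{2,1+2/s\}$. Theorem 1 of [11], with $\varphi(t)=t$, gives the rate $\delta^{2/3}$ for (5) on $\mathcal M_A$. Theorem 2 of [11], with $\psi(t)=\sqrt t$, gives the rate $\delta^{(s+2)/(2s+2)}$ for (5) on $\mathcal M_B$. Its source condition holds there by [3], because the operator $C_\alpha$ of [11] satisfies $\|C_\alpha x\|\asymp\|B^{-s-1}x\|$ uniformly over the admitted values of $\alpha$.

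Both exponents exceed $1/2$. By theorem 3(ii), no single method attains any exponent above $1/2$ uniformly on the two sets, however large $m$ is. The exponent $1/2$ itself is attained by (2), since both sets lie in the image of a ball under $A^*$. This barrier applies to every a posteriori or heuristic rule, including those of [5, 11].

### 3.3. A first kind integral equation

The obstruction also occurs in numerical differentiation with a weighted first-derivative penalty. Let $X=Y=L^2(0,1)$ and

$$(Ax)(t)=\int_0^tx(u)\,du.$$

For a continuous weight $\varrho$ with $|1/\varrho-1|\le\gamma\le1/4$, define the positive self-adjoint operator $B$ by

$$\|Bx\|^2=\int_0^1\varrho\,|x'|^2\,dt,\qquad \mathcal D(B)=\{x\in H^1(0,1):x(1)=0\}.$$

Since $(A^*y)(t)=\int_t^1y(u)\,du$, the weak formulation of $B^2x=g$ gives $B^{-2}=A^*\varrho^{-1}A$. Hence $\|B^{-1}x\|=\|\varrho^{-1/2}Ax\|$, and (4) holds with $s=1$. Also $B\ge I$, because $\|A\|=2/\pi$.

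Consider the sets

$$\mathcal M_1=\{A^*Ag:\|g\|\le1\},\qquad \mathcal M_2=\{B^{-2}g:\|g\|\le1\}.$$

The method (2) attains the rate $\delta^{2/3}$ on $\mathcal M_1$ [4], and (3) attains it on $\mathcal M_2$ [10].

**Theorem 4.** *For every $\gamma\in(0,1/4]$ there is a continuous weight $\varrho$ with $|1/\varrho-1|\le\gamma$ such that, for every method and all sufficiently small $\delta$,*

$$\sup_{x\in\mathcal M_1\cup\mathcal M_2}\operatorname{err}(\mathcal R;x,\delta)\ge c^{-1}\delta^{1/2}\ell^{-4}.$$

**Proof.** Fix a non-zero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$, and put $\phi_n(t)=\phi(n(n+1)t-n)$. These functions are supported in the disjoint intervals $(1/(n+1),1/n)$. Define

$$1/\varrho(t)=1+\gamma\sum_{n\ge1}n^{-1}\phi_n(t)\cos(2^nt).$$

This function is continuous on $[0,1]$. Let $g_n=\phi_n'/\|\phi_n'\|$ and $\chi_n=\phi_n^2$. Then

$$\|\phi_n'\|\asymp n,\qquad \|\chi_n\|\asymp n^{-1},\qquad \|\chi_n^{(i)}\|_\infty\le cn^{2i}\quad(i=0,1,2).$$

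The difference of the points $B^{-2}g_n\in\mathcal M_2$ and $A^*Ag_n\in\mathcal M_1$ is

$$D_n=\frac{\gamma}{n\|\phi_n'\|}\,A^*\big(\chi_n\cos(2^n\cdot)\big).$$

Two integrations by parts give, uniformly in $t$,

$$A^*\big(\chi_n\cos(2^n\cdot)\big)(t)=-2^{-n}\chi_n(t)\sin(2^nt)+O(n^44^{-n}).$$

One integration by parts gives each of

$$\|\chi_n\sin(2^n\cdot)\|^2=\tfrac12\|\chi_n\|^2+O(n^22^{-n}),\qquad \|A(\chi_n\sin(2^n\cdot))\|=O(n^22^{-n}).$$

Consequently there is $c_0$ such that, for large $n$,

$$\|D_n\|\ge c_0^{-1}n^{-3}2^{-n},\qquad \|AD_n\|\le c_0n^24^{-n}.$$

For small $\delta$, take the least $n$ with $c_0n^24^{-n}\le\delta$. Then $n\le c\ell$ and $2^{-n}\ge c^{-1}\delta^{1/2}/n$. Thus the two points share an admissible datum, and their distance is at least $c^{-1}\delta^{1/2}\ell^{-4}$. □

**Remark 3.** The lower bounds concern particular pairs $(A,B)$. They show what assumptions 1 and 2 can guarantee, and do not say that the loss occurs for every non-commuting pair. We have not optimized the powers of the logarithm in theorems 3 and 4. Theorem 1 makes no claim for random noise, for penalties outside $\mathcal P$, or for operators that violate the link condition.

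## References

[1] Bellec P C and Yang D 2019 The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers arXiv:1905.12517

[2] Cai T T and Low M G 2005 On adaptive estimation of linear functionals *Ann. Stat.* **33** 2311–43

[3] Douglas R G 1966 On majorization, factorization, and range inclusion of operators on Hilbert space *Proc. Am. Math. Soc.* **17** 413–5

[4] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[5] Fornasier M, Naumova V and Pereverzyev S V 2014 Parameter choice strategies for multipenalty regularization *SIAM J. Numer. Anal.* **52** 1770–94

[6] Lepskii O V 1990 On a problem of adaptive estimation in Gaussian white noise *Theory Probab. Appl.* **35** 454–66

[7] Lu S and Pereverzev S V 2011 Multi-parameter regularization and its numerical realization *Numer. Math.* **118** 1–31

[8] Mathé P 2018 Bayesian inverse problems with non-commuting operators arXiv:1801.09540

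[9] Mathé P and Pereverzev S V 2003 Geometry of linear ill-posed problems in variable Hilbert scales *Inverse Problems* **19** 789–803

[10] Natterer F 1984 Error bounds for Tikhonov regularization in Hilbert scales *Appl. Anal.* **18** 29–37

[11] Naumova V and Pereverzyev S V 2013 Multi-penalty regularization with a component-wise penalization *Inverse Problems* **29** 075002

[12] Neubauer A 1997 On converse and saturation results for Tikhonov regularization of linear ill-posed problems *SIAM J. Numer. Anal.* **34** 517–27
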